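# Improved Bounds for List Update with Per-Page Maximum Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

In list update with per-page maximum delay, an access to a page costs its rank plus the age of its oldest pending request, and it serves every request for that page. Lu, Ren, and Liu proved that the optimal deterministic competitive ratio lies between $2$ and $5$. For this linear-delay model, we improve both bounds and give a better randomized guarantee.

Our deterministic algorithm is strictly $3.8$-competitive. It books accesses in a timetable and uses the timetable as lookahead to pay less than move-to-front. Our randomized algorithm is strictly $3$-competitive against an oblivious adversary. It serves all pending pages at times that do not depend on ranks. Finally, no deterministic algorithm has a ratio below $(3+\sqrt5)/2>2.618$ for all list lengths, even with an additive constant.

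## 1 Introduction

A self-organizing list that may postpone its work faces two decisions. It must choose which pages to keep near the front, and it must choose how long to collect requests before paying for an access. The decisions interact. The list determines how much waiting is worthwhile, and the order of the postponed accesses determines the next list.

Lu, Ren, and Liu [7] formalized this interaction as *list update with per-page maximum delay*. Each page with an outstanding request costs one per unit of time. Their algorithm waits for two thirds of a page's current rank and then moves the page to the front. Their main theorem gives this rule a strict factor $5$. They also show that neither retuning the threshold nor drawing its scale at random improves the factor certified by their analysis.

That analysis compares the lists without using the timing rule, and it pays a factor $3$ where classical move-to-front (MTF) pays $2$. We obtain smaller constants by analyzing order and time together.

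### 1.1 Our contributions

- **A deterministic factor $3.8$.** We give a strictly $19/5$-competitive algorithm (Theorem 3.2). A simpler version, which always moves to the front, is strictly $4$-competitive.
- **A randomized factor $3$.** Against an oblivious adversary, we give a strictly $3$-competitive algorithm that makes no paid exchanges (Theorem 5.1).
- **A lower bound above two.** As the list grows, the optimal deterministic ratio is at least $(3+\sqrt5)/2-o(1)$ (Theorem 6.1). Classical list update and the one-page timing problem both have ratio $2$, so their combination is strictly harder than either.

### 1.2 Our techniques: charging time to pairs of pages

**Why a timetable helps.** In an auxiliary list, each pending page advances by one position per clock tick, and no pending page is ever passed. To serve two requests in the opposite order, or to merge two requests, the comparator must wait through an identifiable tick. This restores the factor $2$ for the list comparison when ticks have length one.

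**Why the algorithm departs from MTF.** Shorter ticks reduce our delay but leave a deficit on pages that are requested again soon after service. The timetable shows which accesses will precede such a page's next access. Keeping the page in front during those accesses can save enough to cover the deficit.

**Why randomization allows full batches.** A comparator can exploit a known batch time by briefly holding requests across it. With randomly shifted batch times, its holding cost can instead be charged in expectation at those times. The analysis then reduces to one quadratic inequality per batch.

### 1.3 What the guarantees compare

Both upper bounds hold for every list length and every finite input, with no additive term. The benchmark is the unrestricted offline optimum.

| Linear delay at unit rate | Bound in [7] | This paper |
|---|---|---|
| Deterministic upper bound | $5$ | $3.8$ |
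| Randomized upper bound, oblivious adversary | $5$ | $3$ |
| Deterministic lower bound, long lists | $2$ | $(3+\sqrt5)/2$ |

We make no claim about the nonlinear, weighted, or deadline extensions in [7].

### 1.4 Related work and model distinctions

**Classical list update.** Sleator and Tarjan [11] analyzed MTF with the inversion potential. Accounting by pairs of pages goes back to Bentley and McGeoch [5]. Albers [2] studied list update with lookahead. In our setting the algorithm creates its lookahead by waiting.

**List update with delays.** The closest work is [7], and our timetable is a discrete form of its rank-threshold rule. Azar, Lewkowicz, and Vainstein [3] let one scan serve requests for different pages. Ai, Li, and Stein [1] require a separate access for each request. For request-specific delays they prove a factor $5$, and a lower bound $2+\sqrt3$ for deterministic algorithms that do not know future delay costs. That lower bound does not apply here, where the delay rate is known. Like theirs, our potential has temporarily negative terms.

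**Maximum-delay service systems.** Lu, Ren, and Liu [8] use windows determined by the input alone to randomize paging with delay. Lu, Ren, Liu, and Tang [9] apply one random threshold to an input-determined process for subadditive batching. Our randomized clock follows these ideas. Requesting a page again just after its service is the standard adversary for acknowledgment problems [6].

**Online cuts.** Our choice of which pages to keep in front resembles an online directed cut. The weighted greedy rule is inspired by Bar-Noy and Lampis [4].

**Organization.** Sections 2–6 present the model, algorithms, and statements. Sections 7–9 contain the complete proofs.

## 2 The Model and Its Pair Costs

There are $m$ pages, and all schedules start from the same list. Finitely many requests arrive at nonnegative times. Arrivals precede actions at equal times, and actions take no time.

Accessing a pending page costs its rank and clears all its requests. The page may then move forward for free. An adjacent exchange may be made at any time for cost one. An *episode* of a page runs from a request that finds it nonpending to its next access. Every request must eventually be served.

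A schedule costs $C+D$, where $C$ counts accesses and exchanges and $D$ is the total length of its episodes. Equivalently, $D$ is the time integral of the number of pending pages. Subscripts $A$ and $O$ refer to the algorithm and a comparator. An algorithm is *strictly $R$-competitive* if $\mathrm{ALG}\le R\cdot\mathrm{OPT}$ on every input. For a randomized algorithm, the input is fixed in advance and we use expected cost.

An access followed by a free move of $h$ positions costs the same as $h$ paid exchanges followed by the access [10, 7]. We therefore assume that comparators make no free moves.

For such a schedule, a *unit* of the pair $\{p,q\}$ is either an exchange of $p$ and $q$, or an access to one of them while the other precedes it. Thus $C$ is the number of accesses plus the total number of units.

**Fact 2.1.** *Any stretch of a schedule that accesses both $p$ and $q$ contains a unit of $\{p,q\}$.*

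Indeed, either the pair is exchanged, or its order stays fixed and its rear page is accessed.

## 3 Choosing When to Access and Where to Move

### 3.1 The timetable

Fix $\beta\in[1/2,1]$. *Tick* $k$ occurs at time $k\beta$, for $k=0,1,\ldots$. We maintain an auxiliary list $V$, initially the given list, whose changes cost nothing. Each page is *idle* or *booked*, and all pages start idle.

**Algorithm 1 (Timetable).** At each tick:

1. Book every idle page that has a pending request.
2. If the first page of $V$ is booked, access it in the real list and declare it idle.
3. Move each idle page of $V$ behind the maximal block of booked pages immediately following it. Each page of the block *passes* that idle page.

For an episode $e$, let $r_e$ be the number of pages ahead of its page in $V$ at booking. Put
$$K=\sum_e(r_e+1).$$
The *recency order* is the list that MTF would maintain on the resulting access sequence.

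**Lemma 3.1 (Timetable).** *Let an episode $e$ of page $g$ be booked at tick $k$.*

*(a) The episode passes exactly the $r_e$ pages ahead of $g$, one at each of the ticks $k,\ldots,k+r_e-1$. It is served at tick $k+r_e$. Consequently $D_A\le\beta K$.*

*(b) When a page is passed, its next episode starts strictly later.*

*(c) At its service, $g$ has rank $r_e+1$ in the recency order.*

For example, let $V=[A,B,C]$, and request $C$ at tick $0$ and $B$ at tick $1$. Page $C$ passes $B$ at tick $0$, and both pass $A$ at tick $1$. At tick $2$, page $C$ is served and $B$ passes it. Page $B$ is served at tick $3$. MTF pays three for each access.

### 3.2 Keeping some booked pages in front

Suppose the real list is $[g,x]$, and the timetable says that $x$ and then $g$ will be accessed. MTF pays $2+2$. Leaving $g$ in front costs $2+1$ and gives the same final list.

To collect such savings, we declare some episodes *protected*. A page is protected from the booking of such an episode until its service. The real list consists of a prefix of protected pages, followed by all other pages in recency order. It is maintained as follows.

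- When a protected episode is booked, paid exchanges move its page to the end of the prefix.
- After an unprotected page is accessed, it moves for free to the first position behind the prefix.
- After a protected page is accessed, paid exchanges move it behind the remaining protected pages.

To decide what to protect, the algorithm also *flags* some passes. All passes of an episode are known at booking, so both decisions are made then. The first episode of each page is unprotected and has no flagged passes.

Consider any later episode $e$ of a page $g$. Its *lag* $L_e$ is the number of ticks strictly between the previous service of $g$ and the booking of $e$. An *overtaker* of $e$ is a page that is ahead of $g$ in $V$ at booking and has not been served since that previous service.

At most $L_e$ pages ahead of $g$ fail to be overtakers. Since $g$ was first in $V$ at its previous service, each overtaker has passed $g$ during its own current episode. Count the overtakers by type:

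| Overtaker's current episode | Its pass over $g$ is unflagged | Its pass over $g$ is flagged |
|---|---|---|
| Protected | $a$ | $a'$ |
| Unprotected | $b$ | $b'$ |

**Algorithm 2 (Protection).** Put $f=\max\{b-8L_e,0\}$. Flag the passes of $e$ over all pages counted by $a$, and over the first $f$ pages counted by $b$. Protect $e$ exactly when
$$f>\tfrac35a+a'. \tag{3.1}$$

**Theorem 3.2 (Deterministic guarantee).** *For linear per-page maximum delay, Algorithms 1 and 2 with $\beta=9/10$ are strictly $19/5$-competitive.*

## 4 Comparing the Timetable with the Optimum

Let $F$ be the total number of flagged passes. This number bounds the loss caused by short ticks, and it also certifies savings over MTF.

**Proposition 4.1 (Timetable comparison).** *For $\beta=9/10$ and every comparator,*
$$K\le2(C_O+D_O)+F/5.$$
*For $\beta=1$, we have $K\le2(C_O+D_O)$.*

**Proposition 4.2 (Savings from protection).** *With Algorithm 2, $C_A\le K-0.38F$.*

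Since $D_A\le0.9K$, these propositions give
$$\mathrm{ALG}\le1.9K-0.38F\le3.8(C_O+D_O),$$
which proves Theorem 3.2. With $\beta=1$ and plain MTF, the cost is at most $2K\le4(C_O+D_O)$.

## 5 Serving Everything at Random Times

The randomized algorithm uses a clock $v$ that starts at zero. Each request is stamped with the clock value at its arrival. Let $S(v)$ be the set of pages having a request stamped in $(v-1,v]$. With $\theta=2/3$, real time and clock time are related by
$$dt=\theta\max\{|S(v)|,1\}\,dv. \tag{5.1}$$
The clock is continuous and strictly increasing. It can be maintained online and depends only on the input.

**Algorithm 3 (Shifted batches).** Draw $\xi$ uniformly from $[0,1)$. Whenever $v\in\xi+\mathbb Z$, access all pending pages from front to back. Move the $j$th accessed page to an independent, uniformly random position among the first $j$.

The batch at clock time $v$ is exactly $S(v)$. Its access cost is the sum of its ranks before the batch. Afterward its pages occupy the front of the list in uniformly random order.

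**Theorem 5.1 (Randomized guarantee).** *For linear per-page maximum delay, Algorithm 3 satisfies $\mathbb E[\mathrm{ALG}]\le3\,\mathrm{OPT}$ on every finite input fixed independently of its random choices.*

## 6 Bounds and Limits

**Theorem 6.1 (Deterministic lower bound).** *Consider linear delay on $m$ pages. If a deterministic algorithm satisfies $\mathrm{ALG}\le R\cdot\mathrm{OPT}+c$ on all finite inputs, where $c$ may depend on $m$, then*
$$R\ge\left(\frac{3-\sqrt5}{2}+\frac2{\sqrt m}\right)^{-1}.$$
*In particular, a ratio valid for all $m$ is at least $(3+\sqrt5)/2$.*

The adversary keeps almost every page pending. The comparator serves a random fraction $u$ of the pages promptly and holds the others. It pays a fraction $u^2$ of the algorithm's pair costs and about a fraction $1-u$ of its delay. Equating these fractions gives the constant.

The optimal deterministic ratio remains open between $2.618\ldots$ and $3.8$. Theorem 6.1 does not apply to randomized algorithms against an oblivious adversary, and our results do not separate the two optimal ratios.

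## 7 The deterministic comparison

### 7.1 Properties of the timetable

*Proof of Lemma 3.1.* After step 2, the first page of $V$ is idle. Hence step 3 advances every booked page by exactly one position, and no booked page is passed. An episode starts less than $\beta$ before its booking, so it lasts at most $\beta(r_e+1)$. This proves (a). A page that is idle in step 3 has no pending request, which proves (b).

For (c), consider the previous service of $g$, or the start if there is none. At that moment $g$ has the same predecessors in $V$ and in the recency order. The pages counted by $r_e$ are these predecessors together with the pages that subsequently pass $g$.

A page that passes $g$ stays ahead until it is served, so it is served before $g$. Conversely, a page behind $g$ can be served first only by passing it. Thus $r_e$ counts exactly the predecessors of $g$ in the recency order at its service. ∎

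### 7.2 Counting passes

*Proof of Proposition 4.1.* Keep only the first request of each online episode. The algorithm's execution does not change. The comparator remains feasible after dropping accesses that find nothing pending, and its cost does not increase. We may therefore assume that each online episode has exactly one request.

Let $N$ be the number of online episodes and $N_O$ the number of comparator accesses. There are $K-N$ passes.

**One pair.** Fix two pages and number the passes between them $1,2,\ldots$. The passing page alternates. Let $t_i$ be the time of pass $i$, and let $s_i$ be the request time of the episode making it. Lemma 3.1(b) gives
$$s_i\le t_i<s_{i+1}. \tag{7.1}$$
Let $Z_i$ be the comparator access that serves the request at $s_i$, and let $Z_0$ denote the start of the schedule.

Call pass $i$ *carried* if pass $i+2$ exists and $Z_i=Z_{i+2}$. Any other pass is *front* or *rear*, according to the position of its page within the pair in the comparator's list at $Z_i$. We use two further labels.

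- A pass $i$ is *late* if it is not carried and $Z_i$ occurs after time $t_i$.
- A pass $i\ge3$ is *bad* if pass $i-2$ is carried and pass $i-1$ is not.

Two consecutive passes cannot both be bad, and there are at most as many bad passes as carried ones.

If pass $i$ is not carried and pass $i+2$ exists, then $Z_i$ occurs before $s_{i+2}$. By (7.1), a pass $i$ that is not carried therefore satisfies
$$Z_i\text{ precedes }Z_j\quad\text{for all }j\ge i+2. \tag{7.2}$$
In particular, distinct rear passes have distinct accesses $Z_i$, and each of these is a unit of the pair. Charge each rear pass to that unit. Charge each front pass $i$ as follows.

1. If pass $i-1$ is rear, charge $Z_{i-1}$.
2. If pass $i-1$ is carried, then pass $i+1$ exists and is bad. Charge that bad pass.
3. If pass $i-1$ is front and $Z_i$ precedes $Z_{i-1}$, then pass $i-1$ is late by (7.1). Charge that late pass.
4. Otherwise $i=1$, or pass $i-1$ is front and $Z_{i-1}$ precedes $Z_i$. The comparator orders the pair differently at $Z_{i-1}$ and $Z_i$. Charge an exchange of the pair between them.

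Each access unit is charged at most twice. If $i<j$ charge the same exchange, then $Z_{j-1}$ precedes $Z_i$, and (7.2) forces $j=i+2$. So each exchange is also charged at most twice.

Let $U$, $P$, and $B$ count the carried, late, and bad passes over all pairs. We have shown
$$K-N\le2(C_O-N_O)+U+P+B. \tag{7.3}$$

**One comparator episode.** Suppose a comparator episode $J$ contains the requests of $s$ consecutive online episodes. Let $U_J$ and $P_J$ count their carried and late passes. Let $\Lambda_J$ be the sum of the lags of the last $s-1$ of these episodes.

The interval $J$ contains the ticks of these passes, the ticks of these lags, and the service ticks of the first $s-1$ episodes. All these ticks are distinct. Therefore
$$s-1+P_J+U_J+\Lambda_J\le |J|/\beta+1.$$
It follows that
$$s-2+P_J+2\beta(U_J+\Lambda_J)\le2|J|. \tag{7.4}$$
If $s-2+P_J\ge0$, this uses only $2\beta\ge1$. Otherwise $s=1$ and $P_J=U_J=\Lambda_J=0$, so (7.4) is immediate.

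Put $\Lambda=\sum_J\Lambda_J$. Sum (7.4) over $J$, add (7.3), and use $B\le U$ to obtain
$$K\le2(C_O+D_O)+2(1-\beta)B-2\beta\Lambda. \tag{7.5}$$
This proves the claim for $\beta=1$. For $\beta=9/10$, the last two terms equal $(B-9\Lambda)/5$. It remains to prove $B\le F+9\Lambda$.

**Bad passes and flags.** Call a pass *covered* if it or the preceding pass of its pair is flagged. Bad passes are never consecutive, so each flag covers at most one bad pass.

Suppose an online episode $e$ makes a bad pass. Its request is then served by the comparator together with an earlier request, so $L_e$ is included in $\Lambda$. By Algorithm 2, the uncovered passes of $e$ are among at most $L_e$ passes over non-overtakers and $b-f\le8L_e$ further passes. Hence at most $9\Lambda$ bad passes are uncovered, and $B\le F+9\Lambda$. ∎

### 7.3 Paying for the flags

*Proof of Proposition 4.2.* For a protected episode $e$, put $\sigma_e=b+b'-L_e$, using its overtaker counts. We first show
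$$C_A\le K-\sum_{e\text{ protected}}\sigma_e. \tag{7.6}$$

Booking a protected episode costs at most $L_e$, since only pages served during its lag precede its page in the recency order. The cost of a service, including any subsequent exchanges, is the sum of three terms:

- one;
- the number of other protected pages;
- if the served page is unprotected, its number of unprotected predecessors in the recency order.

A protected episode $e$ contributes to the second term at no more than $r_e$ services. For an unprotected episode $e$, Lemma 3.1(c) shows that the third term is $r_e$ minus the number of protected predecessors in the recency order.

Now let $x$ be an unprotected overtaker of a protected episode of $g$. When $x$ is next served, $g$ is protected and precedes $x$ in the recency order. So that protected episode contributes at least $b+b'$ to the subtracted numbers. Summing proves (7.6).

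It remains to pay $0.38$ per flag out of the savings $\sigma_e$. Every protected episode deposits $0.38$ on each of its flagged passes and $0.62$ on each of its other passes. Every episode with overtakers collects the deposits on their passes over its page, for a total of
$$0.62a+0.38a'.$$
A deposit can be collected only by the episode making the next pass of that pair, so none is collected twice.

An unprotected episode that is not the first of its page has $f\le\frac35a+a'$. Its flags cost
$$0.38(a+f)\le0.608a+0.38a',$$
which its collection covers. First episodes have nothing to pay.

A protected episode has $f>0$, so $b=f+8L_e$. It has $a+f$ flagged passes and at most $a'+b'+9L_e$ others. After paying for its flags and deposits, it retains at least
$$
\begin{aligned}
&(f+b'+7L_e)+(0.62a+0.38a')-0.76(a+f)-0.62(a'+b'+9L_e)\\
&\qquad=0.24f-0.14a-0.24a'+0.38b'+1.42L_e.
\end{aligned}
$$
This is nonnegative by (3.1). Thus $\sum\sigma_e\ge0.38F$, and (7.6) completes the proof. ∎

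## 8 The randomized comparison

Fix the input and a comparator, and measure all times on the clock (5.1). Let $H(v)$ be the comparator's pending set after its actions at $v$, and put $X(v)=S(v)\setminus H(v)$. These sets do not depend on the algorithm's random choices.

A *window* is an interval $(v-1,v]$ with $v\in\xi+\mathbb Z$ and $v\ge0$. For a given window, $S,H,X$ denote the three sets at its right endpoint. The expected sum of a fixed nonnegative function over these endpoints equals its integral. In particular,
$$\mathbb E\sum_{\text{windows}}|S||H|=\int|S(v)||H(v)|\,dv\le\frac{D_O}{\theta}. \tag{8.1}$$

### 8.1 Distributing the expected delay

For pages $p,q$, possibly equal, split $\{v:p,q\in X(v)\}$ into maximal intervals $[s,s')$ whose interiors contain no request to either page. For such an interval, take each page's latest request at or before $s$, and let $\lambda$ be the smaller of the two stamps.

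The interval is *enclosed* in a window if that window contains both $\lambda$ and $s'$. Let $e_{pq}\le1$ be the total length of the intervals enclosed in a given window. An enclosed interval has two properties.

- **(E1)** Both pages are requested in the window, and the comparator accesses both within the window by time $s$.
- **(E2)** One of the pages is requested again at $s'$.

The first holds because neither page is pending for the comparator at $s$. For the second, $s'-\lambda<1$ implies that both pages remain in $S(s')$, so only a request can end the interval.

Define the window's *delay charge* by
$$\delta=\theta\Bigl(|S|^2-\tfrac12|X|^2+\tfrac12\sum_{(p,q)\in S\times S}e_{pq}\Bigr).$$

**Lemma 8.1.** $\mathbb E[D_A]\le\mathbb E\sum_{\text{windows}}\delta$.

*Proof.* Suppose the latest request of $p\in S(v)$ has stamp $\lambda_p$. Page $p$ is pending online after the actions at $v$ exactly when $[\lambda_p,v]$ contains no batch time. This has probability $y_p(v)=1-(v-\lambda_p)$. Pages outside $S(v)$ are not pending. Hence
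$$\mathbb E[D_A]=\theta\int\sum_{(p,q)\in S(v)\times S(v)}\frac{y_p(v)+y_q(v)}2\,dv.$$
Bound a summand by one unless both its pages lie in $X(v)$.

On an interval $[s,s')$ as above, put $\mu=1-(s'-\lambda)$. The smaller of $y_p(v),y_q(v)$ equals $\mu+s'-v$, and the larger is at most $1-(v-s)$. The summand therefore integrates to at most $(s'-s)(1+\mu)/2$. The interval is enclosed in some window with probability exactly $\mu$. Summing these bounds proves the lemma. ∎

### 8.2 One inequality per window

For distinct pages $p,q$, let $\alpha$ indicate that $q$ precedes $p$ in the algorithm's list. Let $o$ indicate the same in the comparator's list. Define
$$
\psi_{pq}=\begin{cases}
|\alpha-o|&\text{if }p,q\notin H,\\
\alpha-o&\text{if }p\in H,\ q\notin H,\\
o-\alpha&\text{if }p\notin H,\ q\in H,\\
0&\text{if }p,q\in H.
\end{cases}
$$
This is symmetric in $p$ and $q$. Let $\Phi$ be its sum over unordered pairs, evaluated after each batch. It starts at zero and is nonnegative once the comparator has finished.

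**Lemma 8.2.** *Fix $\xi$ and the execution before a window. Let $c_A$ and $c_O$ be the two schedules' access and exchange costs in the window. Then*
$$c_A+\delta+\mathbb E[\Delta\Phi]-3c_O-2|S||H|\le0. \tag{8.2}$$

*Proof.* Split the left side into contributions of single pages and of unordered pairs, which we call *balances*. Here $|S||H|$ counts the ordered pairs in $S\times H$. A pair contributes one to $c_A$ exactly when its rear page in the algorithm's list belongs to $S$.

Let $H^-$ be the comparator's pending set at the start of the window. For a given pair, let $c$ be its number of comparator units in the window. If $c=0$, the comparator keeps the pair's order fixed and does not access its rear page.

**Neither page is in $S$.** The balance is $\Delta\psi-3c$, which is negative if $c\ge1$.

If $c=0$, then $\psi$ can change only through an access to the comparator's front page, say $p$. Then $o=0$ and $p$ leaves the pending set. The potential stays at $\alpha$ if $q\notin H$, and changes from $0$ to $-\alpha$ if $q\in H$. The balance is nonpositive.

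**Only $p$ is in $S$.** Let $\alpha,o^-$ be the indicators before the window, and let $o$ be the comparator's indicator after it. By definition,
$$
\alpha-\psi_{\rm old}\le\begin{cases}o^-&\text{if }q\notin H^-,\\2-o^-&\text{if }q\in H^-.\end{cases}
$$
The batch places $p$ before $q$. Thus $\psi_{\rm new}\le o$, and $\psi_{\rm new}=-o$ when $p\in H$ and $q\notin H$.

The balance is $\alpha+\Delta\psi-3c-2\cdot\mathbf 1[q\in H]$. Since $\alpha+\Delta\psi\le3$, it is nonpositive if $c\ge1$. If $c=0$, then $o=o^-$ and there are three cases.

- If $q\in H$, then $q\in H^-$, so $\alpha+\Delta\psi\le2$.
- If $p,q\notin H$, the comparator accessed $p$. Hence $o=0$ and it did not access $q$. So $q\notin H^-$ and $\alpha+\Delta\psi\le0$.
- If $p\in H$ and $q\notin H$, then either $q\notin H^-$, or $q$ was accessed and $o=1$. Both alternatives give $\alpha+\Delta\psi\le0$.

The balance is nonpositive in every case.

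**Both pages are in $S$.** Let $d$ indicate that exactly one of the pages lies in $H^-$. Then $\psi_{\rm old}\ge-d$, and the sum of $d$ over these pairs is at most $|S|^2/4$. By (E1) and Fact 2.1, $e_{pq}>0$ implies $c\ge1$. After the batch, each order of the pair has probability $1/2$.

If both pages lie in $H$, the balance is at most
$$1+\tfrac43+\tfrac23e_{pq}+d-3c-4\le d-\tfrac53.$$

Suppose $p\in H$ and $q\in X$, so the comparator accessed $q$. If $c=0$, then $o=1$, $e_{pq}=0$, and $\mathbb E\psi_{\rm new}=-1/2$. The balance is at most
$$1+\tfrac43-\tfrac12+d-2=d-\tfrac16.$$
If $c\ge1$, it is at most $1+\frac43+\frac23+\frac12+d-3-2$, which is smaller.

If both pages lie in $X$, then $c\ge1$ and $\mathbb E\psi_{\rm new}=1/2$. The balance is at most
$$d-\tfrac56+\tfrac23e_{pq}-3(c-1). \tag{8.3}$$

**Single pages.** Pages outside $S$ have nonpositive balance. A page of $S\cap H$ has balance at most $1+\frac23-2=-\frac13$, because a positive $e_{pp}$ comes with a comparator access that more than pays for it. A page of $X$ that the comparator accesses $j\ge1$ times has balance at most
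$$1+\tfrac13+\tfrac13-3j=-\tfrac43-3(j-1). \tag{8.4}$$

**Repeated accesses.** Put $x=|X|$ and $h=|S\cap H|$. For $u$ in the window, let $G(u)$ be the set of pages of $X$ that the comparator accesses within the window both by time $u$ and after $u$. Put $\gamma=\max_u|G(u)|$.

If $u$ lies in an enclosed interval for $p,q\in X$, then (E1) and (E2) place one of the two pages in $G(u)$. So the sum of $e_{pq}$ over unordered pairs in $X$ is at most $x\gamma$.

For a maximizing $u$, every page of $G(u)$ has $j\ge2$. Every pair in $G(u)$ has $c\ge2$, by applying Fact 2.1 on each side of $u$. Hence the terms involving $e_{pq}$, $c-1$, and $j-1$ in (8.3) and (8.4) total at most
$$\tfrac23x\gamma-3\binom\gamma2-3\gamma\le\tfrac23x\gamma-\tfrac32\gamma^2\le\tfrac2{27}x^2.$$

**The sum.** The left side of (8.2) is now at most
$$
\begin{aligned}
&\frac{(x+h)^2}4-\frac56\binom x2-\frac{xh}6-\frac53\binom h2-\frac{4x}3-\frac h3+\frac{2x^2}{27}\\
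&\qquad=-\frac5{54}x^2+\frac13xh-\frac7{12}h^2-\frac{11}{12}x+\frac12h.
\end{aligned}
$$
For $h\in\{0,1\}$ this is nonpositive, since $xh/3\le11x/12$ and $h/2\le7h^2/12$. For $h\ge2$, use $\frac13xh\le\frac5{54}x^2+\frac3{10}h^2$ to bound it by $-\frac{17}{60}h^2+\frac12h<0$. ∎

*Proof of Theorem 5.1.* Sum (8.2) until both schedules have finished, take expectations, and drop the final potential. Lemma 8.1 and (8.1) give
$$\mathbb E[C_A+D_A]\le3C_O+\frac2\theta D_O=3(C_O+D_O).\qquad∎$$

## 9 The deterministic lower bound

*Proof of Theorem 6.1.* Fix a large integer $T$. Request every page at time zero. For $t=1,\ldots,T-1$, request at time $t$ exactly the pages that the algorithm accessed during $[t-1,t)$. The algorithm is deterministic, so this defines a fixed finite input.

Divide time into the $T$ periods
$$[0,1),\ \ldots,\ [T-2,T-1),\ [T-1,\infty).$$
Every page is pending at the start of each period and is accessed at most once in it. Let $k_t$ count the accesses in period $t$, and put $N=\sum_tk_t$. The last period has $m$ accesses.

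Replace the algorithm's free moves by paid exchanges at equal cost, and let $Q$ be its total number of pair units. Then $C_A=N+Q$. A page that is not accessed in a period waits throughout it, so $D_A\ge mT-N$. Thus
$$\mathrm{ALG}\ge mT+Q. \tag{9.1}$$

Fact 2.1 gives $Q\ge\sum_t\binom{k_t}2$. Also $m+\binom k2\ge k\sqrt m/2$ for every integer $k\ge0$: the first summand suffices when $k\le2\sqrt m$, and the second suffices otherwise. Therefore
$$N\le\frac2{\sqrt m}(mT+Q). \tag{9.2}$$

Put $u=(\sqrt5-1)/2$, so that $u^2=1-u=(3-\sqrt5)/2$. Choose each page independently with probability $u$, and construct a comparator as follows.

1. At time zero, move the chosen pages to the front in their original relative order, and access them.
2. At each time $t=1,\ldots,T-1$, replay the algorithm's actions from $[t-1,t)$ on the sublist of chosen pages. This serves exactly the chosen pages requested at time $t$.
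3. At time $T-1$, also access all unchosen pages.

The accesses and exchanges of steps 1 and 3 cost at most $3m^2$. In step 2, each original access is retained with probability at most $u$, and each pair unit with probability at most $u^2$. Only unchosen pages wait. Taking expectations and applying (9.1) and (9.2), we obtain
$$\mathrm{OPT}\le uN+u^2Q+(1-u)mT+3m^2\le\Bigl(u^2+\frac2{\sqrt m}\Bigr)\mathrm{ALG}+3m^2.$$
By (9.1), $\mathrm{ALG}\to\infty$ as $T\to\infty$. The additive terms are therefore negligible, and $R\,(u^2+2/\sqrt m)\ge1$. ∎

## Disclosure

This paper was written by an AI system. Its proofs use no computation and have not been machine-checked.
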